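# The Size of Injective ReLU Networks for Multisets and Measures via a Piecewise-Linear Witness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of analytic neurons define injective functions on multisets and measures, and on a finite alphabet the number of neurons needed does not depend on the alphabet. With ReLU activations it does. Amir, Gortler, Avni, Ravina and Dym showed that an alphabet of $N$ letters can require $\Omega(\log N)$ ReLU neurons, and conjectured that this bound is attainable.

We show that the worst-case number is $(1+o(1))\sqrt{2N/3}$, for multisets of size two and for multisets of unbounded size alike. For alphabets of $B$-bit integers it is $\Theta(\min\{B,\sqrt N\})$, so the conjecture holds exactly when $B=O(\log N)$. For signed measures on $n$ points it is $\Theta(n+\min\{B,\sqrt N\})$, with the optimal embedding dimension $2n$. The constructions rest on a *piecewise-linear witness theorem*, which reads off the injectivity of a generic ReLU network from its activation patterns.

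## 1 Introduction

Many architectures for sets and graphs encode a multiset by applying a network $f$ to each element and adding the results [13, 15]. The analysis of their expressive power depends on whether this sum, the *moment* of $f$, determines the multiset.

Amir et al. [1] showed that the answer depends on the activation. On a countable alphabet, one analytic non-polynomial neuron separates multisets, and $2n+1$ such neurons separate signed measures on $n$ points. In contrast, no piecewise-linear network separates multisets in $\mathbb R^d$ or $\mathbb Z^d$. Reshef and Dym [8] later proved a similar obstruction for Janossy pooling.

On a finite alphabet, ReLU networks can be injective, and the question becomes one of size. For $N$ letters on the line, [1, Appendix B.2] gives a construction with $N$ neurons and, by counting linear regions, a lower bound of order $\log N$. Its authors expected that the methods of Aamand et al. [2] would attain the lower bound.

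The best upper bounds that we know of come from memorization. Two hidden layers with $O(\sqrt{mN})$ neurons can assign arbitrary labels in $\mathbb R^m$, $m\le N$, to $N$ points [6, 14]. Suitable labels then give $O(\sqrt N)$ neurons for multisets and $O(\sqrt{nN})$ for measures. Siegel [9] proved that memorization can require $\Omega(N)$ parameters. Injectivity, however, is a weaker demand than memorization, since almost every assignment of labels is injective and the network needs to realize only one.

In this paper we determine the worst-case size up to an absolute constant, and find the leading constant in the main regimes.

### 1.1 Problem Statement

Let $\Sigma\subset\mathbb R^d$ be a finite *alphabet*, whose elements we call *letters*. As in [1], $\mathcal S_{\le n}(\Sigma)$ denotes the multisets of at most $n$ letters, and $\mathcal M_{\le n}(\Sigma)$ the signed measures supported on at most $n$ letters. A multiset is identified with the measure given by its multiplicities. A function $f:\Sigma\to\mathbb R^m$ is *moment injective* on one of these spaces if the map $\sum w_x\delta_x\mapsto\sum w_xf(x)$ is injective there. For $\mathcal M_{\le n}(\Sigma)$, this means that any $2n$ or fewer distinct letters have linearly independent images.

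A *network with $U$ neurons* is a function of the form
$$
z_j(x)=b_j+a_j\cdot x+\sum_{i<j}c_{ji}h_i(x),\qquad h_j=\operatorname{ReLU}(z_j),\qquad f=A\Phi_U, \tag{1}
$$
where $1\le j\le U$ and $\Phi_j=(1,x,h_1,\dots,h_j)$. The entries of $\theta_j=(b_j,a_j,c_{j1},\dots,c_{j,j-1})$ are the *hidden weights*, and the matrix $A$ has $m$ rows. This covers all depths and allows skip connections. Layered networks are a special case.

For $3\le N\le2^B$, let $U_{\mathcal S}=U_{\mathcal S}(N,B,n)$ be the least $U$ such that every $N$-letter alphabet $\Sigma\subseteq\{0,\dots,2^B-1\}$ admits a network with $U$ neurons that is moment injective on $\mathcal S_{\le n}(\Sigma)$. The value $B=\infty$ stands for arbitrary $\Sigma\subset\mathbb R$. Define $U_{\mathcal M}$ in the same way for measures.

**Main Questions:** (a) Which ReLU networks are moment injective on a finite alphabet? (b) How large are $U_{\mathcal S}$ and $U_{\mathcal M}$?

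## 2 Main Results

**Theorem 2.1.** *Let $n\ge2$ and $\Lambda=\min\{B,\sqrt{2N/3}\}$. In statements about measures, assume that $2n\le N$. Then*
$$U_{\mathcal S}=\Theta(\Lambda),\qquad U_{\mathcal M}=\Theta(n+\Lambda).$$
*Moreover, let $N\to\infty$, with $B$ and $n$ depending on $N$.*

*(a) If $B/\sqrt N$ tends to $0$ or to $\infty$, then $U_{\mathcal S}=(1+o(1))\Lambda$. If also $n+\log N=o(\Lambda)$, then $U_{\mathcal M}=(1+o(1))\Lambda$.*

*(b) If $\Lambda=o(n)$, then $U_{\mathcal M}=(2+o(1))n$.*

| | Multisets | Measures |
|---|---|---|
| Analytic activation, upper bound [1] | $1$ | $2n+1$ |
| ReLU, earlier lower bound [1] | $\Omega(\log N)$ | $\Omega(n+\log N)$ |
| ReLU, by memorization [6, 14] | $O(\sqrt N)$ | $O(\sqrt{nN})$ |
| **ReLU, real letters** | $(1+o(1))\sqrt{2N/3}$ | $\Theta(n+\sqrt N)$ |
| **ReLU, $B$-bit letters** | $\Theta(\min\{B,\sqrt N\})$ | $\Theta(n+\min\{B,\sqrt N\})$ |

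**Table 1:** Neurons needed for moment injectivity on the worst alphabet of $N$ letters. The last two rows are proved here.

The upper bounds use the piecewise-linear witness theorem (Theorem 3.2). For multisets, it shows that cancellation inside linear regions, the obstruction found in [1], is the only obstruction for generic weights. For measures, it gives an exact recursion for the rank of every set of letters. The values of $f$ therefore never have to be memorized, which is why the costs of $n$ and $N$ add.

**Negative results.** Theorem 2.1 disproves the conjecture of [1] by an exponential margin, already for $n=2$. When $B=o(\sqrt N)$, the worst $N$-letter alphabet needs asymptotically as many neurons as the entire grid of $2^B$ points. We also show that $\Omega(N)$ nonzero weights can be necessary. By that measure, the shallow network of [1] is optimal up to a constant among networks of all depths.

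**Implications for standard architectures.** For fixed $n$, the same orders of growth hold for layered networks. The results for real alphabets hold in every dimension $d$. See Section 5.

### 2.1 Notation

All implied constants are absolute. A *feature* of a network is a linear combination of the coordinates of $\Phi_U$. The *pattern* of $x$ is $\pi(x)=\{j:z_j(x)>0\}$, and a *cell* is a maximal set of letters with a common pattern. A neuron *splits* a set of letters if $z_j>0$ on some, but not all, of them.

For $S\subseteq\{1,\dots,U\}$, define recursively
$$z_j^S(x)=b_j+a_j\cdot x+\sum_{i<j,\ i\in S}c_{ji}z_i^S(x).$$
This is affine in $x$, and is a polynomial of degree at most $j$ in the weights. It equals $z_j(x)$ whenever $S$ and $\pi(x)$ agree below $j$. Thus $\pi(x)=S$ exactly when $z_j^S(x)>0$ for $j\in S$ and $z_j^S(x)\le0$ for $j\notin S$. This region is convex, and $f$ is affine on it.

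A network is *strict* if no $z_j$ vanishes at a letter. It is *generic* if all its weights, including $A$, are algebraically independent over the field $\mathbb K$ generated by the coordinates of the letters. Lebesgue almost every network is generic. In particular, a strict network can be perturbed to a generic one without changing the pattern of any letter.

## 3 Moment injectivity with ReLU activations

This section proves the upper bounds. For a sufficiently large absolute constant $C$, set
$$\Lambda^+=\min\{B,\ \sqrt{2N/3}+CN^{1/4}\log N\}.$$

**Theorem 3.1.** *Let $\Sigma$ consist of $N\ge3$ integers of $B$ bits, or of $N$ real numbers if $B=\infty$.*

*(a) Some network with at most $\Lambda^+$ neurons and $m=1$ is moment injective on $\mathcal S_{\le n}(\Sigma)$ for all $n$ simultaneously.*

*(b) For each $n$, some network with at most $\Lambda^++2n+O(\sqrt{n\log N}+\log N)$ neurons and $m=2n$ is moment injective on $\mathcal M_{\le n}(\Sigma)$.*

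The following theorem reduces both claims to statements about patterns. For $T\subseteq\Sigma$, let $r_j(T)$ be the rank of the vectors $\Phi_j(x)$, $x\in T$. Let $H_j=\{x\in\Sigma:z_j(x)>0\}$.

**Theorem 3.2 (Piecewise-linear witness theorem).** *Let $\Sigma\subset\mathbb R^d$ be finite, and let $f$ be a generic network.*

*(a) For $w\in\mathbb Z^\Sigma$, we have $\sum_xw_xf(x)=0$ if and only if $\sum_{x\in T}w_x(1,x)=0$ for every cell $T$.*

*(b) For $T\subseteq\Sigma$, the vectors $f(x)$, $x\in T$, have rank $\min\{m,r_U(T)\}$. For $1\le j\le U$,*
$$r_j(T)=\min\big\{r_{j-1}(T)+1,\ \ r_{j-1}(T\cap H_j)+r_{j-1}(T\setminus H_j)\big\}. \tag{2}$$

Call $\Phi_j$ *$k$-independent* if $r_j(T)=|T|$ whenever $|T|\le k$. Note that $\Phi_0$ is 2-independent.

**Corollary 3.3.** *In a generic network, suppose that $\Phi_i$ is $s$-independent, and that every set of $s+1$ letters is split by at least $k$ of the neurons $i+1,\dots,j$. Then $\Phi_j$ is $k$-independent.*

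Both statements are proved in Appendix A. To produce suitable patterns, we first give the letters short names. An *$R$-bit key* is a feature that maps $\Sigma$ into $\{0,\dots,2^R-1\}$ and takes no value more than twice.

**Lemma 3.4.** *For every $\Sigma\subset\mathbb R$ with $N\ge3$ letters, some strict network with $\sqrt{2N/3}+O(N^{1/4}\log N)$ neurons has an $R$-bit key with $R=O(N^{1/4}\log N)$.*

*Proof idea.* Up to scale, neuron $j$ has $j$ free weights. We use all of them to place $j$ prescribed zeros, so that about $\sqrt{2N/3}$ neurons put a zero at every third letter. A few more neurons record at which zero, or between which two zeros, a letter lies. The proof is in Appendix B.

**Proof of Theorem 3.1.** Start from the network of Lemma 3.4, or from the network with no neurons and the $B$-bit key $x$, according to which term attains the minimum in $\Lambda^+$. Denote the key by $\kappa$ and its length by $R$. The number of neurons so far, plus $R$, is at most $\Lambda^+$.

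We use the folding construction of [7, 11]. Given a feature $u_0$ with values in $[0,2^E]$ on $\Sigma$, append neurons with pre-activations $y_1,y_2,\dots$, where
$$y_i=u_{i-1}-2^{E-i},\qquad u_i=|y_i|=2\operatorname{ReLU}(y_i)-y_i\in[0,2^{E-i}]. \tag{3}$$
Each $u_i$ is a feature, so each fold costs one neuron.

(a) Take $u_0=\kappa+\frac12$ and $E=R$, and fold $R$ times. On $\Sigma$, every $y_i$ lies in $\mathbb Z+\frac12$, so the network is strict and $u_R=\frac12$. The signs of the $y_i$ therefore determine $u_{R-1},\dots,u_0$, and so every cell has at most two letters. Perturb to a generic network with $m=1$. Since $(1,x)$ and $(1,x')$ are independent for $x\ne x'$, Theorem 3.2(a) gives $\sum w_xf(x)\neq0$ for every nonzero $w\in\mathbb Z^\Sigma$.

(b) We use pairwise independent hashing, an idea that goes back to [4]. Choose $\alpha,\beta$ independently and uniformly in $[0,2)$. Take $u_0=\alpha\kappa+\beta$ and $E=R+1$, and fold $R+1+D_1+D_2$ times, with $D_1,D_2$ chosen below. The network is almost surely strict.

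The first $R$ shifts in (3) are even integers. Hence $u_R\equiv\pm u_0\pmod2$, and $u_{R+1}=|(u_0\bmod2)-1|$. At two letters with different keys, the values of $u_0\bmod2$ are independent and uniform, so the values of $u_{R+1}$ are independent and uniform in $[0,1]$. Folding a uniform variable at its midpoint produces a uniform sign and, independently of it, a uniform variable. Thus the last $D_1+D_2$ signs at these two letters are all independent and uniform.

Divide these last neurons into consecutive blocks of lengths $D_1$ and $D_2$. For a block of length $D$, let $\xi(x)\in\{\pm1\}^D$ be its sign vector at $x$. By Hoeffding's inequality, for letters with different keys the bound
$$\xi(x)\cdot\xi(x')\le2\sqrt{D\ln N}$$
fails with probability at most $N^{-2}$. Since $2\binom N2<N^2$, we can fix $\alpha,\beta$ so that the network is strict and the bound holds in both blocks for all such pairs.

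We now argue as in the Johnson bound of coding theory. If $t$ letters with distinct keys agree in $a$ coordinates of a block, then
$$at^2\le\Big\|\sum\xi(x)\Big\|^2\le tD+2t^2\sqrt{D\ln N}.$$
So the number of neurons in the block that split these letters is at least
$$D-D/t-2\sqrt{D\ln N}. \tag{4}$$
For $t\ge2$ and $D\ge64\ln N$, this is at least $D/4$.

Set $s=\lceil\sqrt n\rceil$ and $D_*=\max\{8n,\lceil64\ln N\rceil\}$, and choose
$$D_1=\max\{8s,\lceil64\ln N\rceil\},\qquad D_2=\min\Big\{D_*,\ \Big\lceil2n+\tfrac{D_*}{s+1}+2\sqrt{D_*\ln N}\Big\rceil\Big\}.$$
Then $D_1+D_2\le2n+O(\sqrt{n\log N}+\log N)$. Perturb to a generic network with $m=2n$.

Any three letters include two distinct keys, so at least $2s$ neurons of the first block split them. By Corollary 3.3, $\Phi_j$ is $2s$-independent at the end of that block. Any $2s+1$ letters include $s+1$ distinct keys. By (4), with either value of $D_2$, at least $2n$ neurons of the second block split them. A second application of the corollary shows that $\Phi_U$ is $2n$-independent, and Theorem 3.2(b) completes the proof. ∎

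## 4 Failure of moment injectivity for small networks

As observed in [1], a network that is affine on $[x,x+2]$ gives the multisets $\{\!\{x,x+2\}\!\}$ and $\{\!\{x+1,x+1\}\!\}$ the same moment. We show that a small network cannot break up many such triples when they are scattered in a long grid. The counting scheme is that of Siegel [9], applied here to activation patterns in place of output signs.

We use Warren's theorem [12] in the form given in [5]: $s\ge P$ real polynomials of degree at most $k\geq1$ in $P$ variables realize at most $(8eks/P)^P$ sign vectors in $\{-,0,+\}^s$. In particular, $(8eks)^P$ is an upper bound for every $s\ge1$.

**Theorem 4.1.** *Let $3\le N\le2^B<\infty$, $U\ge1$ and $1\le P\le U(U+3)/2$. Suppose that every $N$-letter alphabet $\Sigma\subseteq\{0,\dots,2^B-1\}$ admits a network with $U$ neurons and at most $P$ nonzero hidden weights that is moment injective on $\mathcal S_{\le2}(\Sigma)$. Then*
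$$1\le\frac{U+2}B+\frac P{\lfloor N/3\rfloor}\Big(1+\frac{\log_2(10U^3N)}B\Big). \tag{5}$$

**Proof.** We may assume that $U+2<B$. Put $K=\lfloor N/3\rfloor$ and $Q=\lfloor2^B/3\rfloor\ge2^{B-2}$. For a $K$-element set $I\subseteq\{0,\dots,Q-1\}$, take the triples $\{3i,3i+1,3i+2\}$, $i\in I$, and add at most two grid points to obtain $N$ letters. Fix a network for this alphabet as in the hypothesis.

For $i\in I$, the points $3i$ and $3i+2$ have different patterns, since otherwise $f$ would be affine between them. Let $j$ be the first neuron at which the patterns differ, and let $S\subseteq\{1,\dots,j-1\}$ be their common part below $j$. Then
$$\text{exactly one of }z_j^S(3i)\text{ and }z_j^S(3i+2)\text{ is positive.} \tag{6}$$
Call $(j,S)$ the *label* of $i$. There are fewer than $2^U$ possible labels. Because $z_j^S$ is affine in $x$, a given label satisfies (6) for at most one $i\in\{0,\dots,Q-1\}$. Hence the $K$ labels are distinct, and $I$ is determined by three pieces of data:

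1. The set of labels, for which there are at most $\binom{2^U}K$ choices.
2. A set of $P$ positions containing all nonzero hidden weights. There are $U(U+3)/2\le2U^2$ positions, so there are at most $(2U^2)^P$ choices.
3. The signs of $z_j^S(3i)$ and $z_j^S(3i+2)$, for these labels and all $i<Q$. These are $2KQ$ polynomials of degree at most $U$ in the $P$ weights, so there are at most $(16eUKQ)^P$ choices.

Since $32eKQ\le10N2^B$, we obtain
$$2^{K(B-U-2)}\le\Big(\frac Q{2^U}\Big)^K\le\binom QK\Big/\binom{2^U}K\le(10U^3N2^B)^P.$$
Taking logarithms and dividing by $KB$ gives (5). ∎

**Proof of Theorem 2.1.** Theorem 3.1 gives all the upper bounds, because $\log N=O(\Lambda)$.

Let $U=U_{\mathcal S}$. An affine map fails on a triple, so $U\geq1$. Also $U\le B$ and $U=O(\sqrt N)$. Theorem 4.1 with $P=U(U+3)/2$ yields
$$1\le\frac{U+2}B+\frac{U(U+3)}{2\lfloor N/3\rfloor}\Big(1+O\Big(\frac{\log N}B\Big)\Big). \tag{7}$$
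This also holds for $B=\infty$, since the hypothesis of Theorem 4.1 is then satisfied for every large finite $B$.

One of the two terms in (7) is at least $\frac12$, and $B\ge\log_2N$, so $U=\Omega(\Lambda)$. If $B/\sqrt N\to0$, the second term tends to zero, and $U\ge(1-o(1))B$. If $B/\sqrt N\to\infty$, the first term and $(\log N)/B$ tend to zero, and $U\ge(1-o(1))\sqrt{2N/3}$.

Finally, $U_{\mathcal M}\ge U_{\mathcal S}$. We also have $U_{\mathcal M}\ge2n-2$, because $\Phi_U$ has only $U+2$ coordinates. These two bounds give the remaining claims. ∎

**Corollary 4.2.** *For some $N$-letter alphabet of $B$-bit integers, every network that is moment injective on $\mathcal S_{\le2}(\Sigma)$ has $\Omega(\min\{B,N\})$ nonzero hidden weights.*

**Proof.** Suppose that $P$ weights suffice for every such alphabet. Then $P\ge1$, and we may assume that $P\le N$. Neurons with $\theta_j=0$ can be deleted or added freely, so we may take $U=P$. Now (5) reads $1\le(P+2)/B+O(P/N)$. ∎

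## 5 Applications: Layered Networks and Higher Dimensions

### 5.1 Layered networks

The lower bounds apply to layered networks as they stand. For width $W$ and depth $L$ on the line, the bound in [1] requires roughly that $W^L\gtrsim N$. Corollary 4.2 shows that the worst alphabets require $W^2L=\Omega(N)$.

For fixed $n$, our upper bounds also hold without skip connections, up to a constant.

**Proposition 5.1.** *Layered networks achieve moment injectivity on all finite multisets with $O(\Lambda)$ neurons, and on $\mathcal M_{\le n}(\Sigma)$ with $O(\min\{nB,\sqrt N+n\log N\})$ neurons.*

**Proof.** For $\gamma>0$, we compute $\gamma^x$ on $B$-bit integers by bit extraction, a technique from [3]. Start with $v=x$ and $p=1$. For $i=B-1,\dots,0$, set
$$e_i=\operatorname{ReLU}(v-2^i+1)-\operatorname{ReLU}(v-2^i),\qquad v\leftarrow v-2^ie_i,$$
$$p\leftarrow p+(\gamma^{2^i}-1)\operatorname{ReLU}\big(p-M(1-e_i)\big),$$
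where $M=\max\{1,\gamma^{2^B}\}$. Then $e_i$ is the $i$th binary digit of $x$, and $p$ is multiplied by $\gamma^{2^ie_i}$. Since $v,p\ge0$, they pass through ReLUs unchanged. So each step takes a bounded number of layers of bounded width.

A transcendental $\gamma$ separates all multisets, as in [1, Appendix B.1]. The $2n$ choices $\gamma=2^0,\dots,2^{2n-1}$ separate measures, by the Vandermonde determinant. For a general alphabet, first map the letters to $0,\dots,N-1$ using two hidden layers of width $O(\sqrt N)$ [14]. ∎

### 5.2 Alphabets in $\mathbb R^d$

The lower bounds transfer to $\mathbb R^d$ by placing the alphabet on a coordinate axis. For the upper bounds, precompose with a linear functional that is injective on $\Sigma$, which costs no neurons. Thus the worst-case sizes for real alphabets do not depend on $d$.

If the letters have $B$-bit integer coordinates, select fewer than $N$ coordinates that distinguish them. Give these coordinates independent uniform coefficients from $\{0,\dots,N^2-1\}$. Each pair of letters collides with probability at most $N^{-2}$, so some choice is injective. Theorem 3.1 then applies with $B+\lceil3\log_2N\rceil$ in place of $B$.

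## 6 Conclusion

The worst-case cost of ReLU moment injectivity grows with the bit length of the letters, until it saturates at about $\sqrt{2N/3}$ neurons. Passing from multisets to measures adds a term linear in $n$.

We have not determined the leading constant when $B$ is of order $\sqrt N$, nor, for measures, when $n+\log N$ is of order $\Lambda$. The hard alphabets come from counting and are not explicit. As in [1], the results concern exact real arithmetic, and we make no claim about numerical stability.

## Appendix A: Piecewise-linear witness theorem

**Proof of Theorem 3.2.** (a) The condition is sufficient because $f$ is affine on each cell.

For necessity we expand the output over paths, a standard device (see, e.g., [10]). Write the first coordinate of $f$ as one more pre-activation $z_{U+1}$ of the form (1). For $I=\{i_1<\dots<i_k\}\subseteq\{1,\dots,U\}$, possibly empty, put $i_{k+1}=U+1$. Unrolling (1) gives
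$$z_{U+1}(x)=\sum_{I\subseteq\pi(x)}(b_{i_1}+a_{i_1}\cdot x)\prod_{l=1}^kc_{i_{l+1}i_l}.$$
Thus $\sum w_xz_{U+1}(x)$ is the value, at the weights of $f$, of a polynomial with coefficients in $\mathbb K$. If this value is zero, then by genericity every coefficient is zero. Different sets $I$ contribute different monomials, so
$$\sum_{x:\ \pi(x)\supseteq I}w_x(1,x)=0\qquad\text{for every }I.$$
Downward induction on $|I|$ gives the same identity with $\pi(x)=I$ in place of $\pi(x)\supseteq I$.

(b) Let $V\subseteq\mathbb R^T$ be the span of the coordinates of $\Phi_{j-1}$, restricted to $T$, so that $\dim V=r_{j-1}(T)$. Let $\chi$ be the indicator of $H_j$, and put
$$V'=\chi V\oplus(1-\chi)V.$$
This space contains both $V$ and $h_j=\chi z_j$. Its dimension is $r_{j-1}(T\cap H_j)+r_{j-1}(T\setminus H_j)$. If $V'=V$, then (2) follows at once.

Otherwise $\chi V\not\subseteq V$, and it suffices to prove that $h_j\notin V$. Let $\mathbb F$ be the field generated by $\mathbb K$ and the entries of $\theta_1,\dots,\theta_{j-1}$. The vectors $\Phi_{j-1}(x)$, $x\in T$, have entries in $\mathbb F$, so $V^\perp$ has a basis in $\mathbb F^T$. Some member $w$ of this basis is not orthogonal to $\chi V$. This means that
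$$v=\sum_{x\in T\cap H_j}w_x\Phi_{j-1}(x)\ne0.$$
The entries of $v$ lie in $\mathbb F$, and those of $\theta_j$ are algebraically independent over $\mathbb F$. Hence $\sum_{x\in T}w_xh_j(x)=\theta_j\cdot v\ne0$, and $h_j\notin V$.

Finally, some minor of size $\min\{m,r_U(T)\}$ of the matrix $(A\Phi_U(x))_{x\in T}$ is a nonzero polynomial in $A$. Its coefficients lie in the field generated by $\mathbb K$ and the hidden weights, so it does not vanish for a generic network. ∎

**Proof of Corollary 3.3.** We show by induction on $l\ge i$ that

> if $r_l(T)<|T|$, then some $s+1$ letters of $T$ are split by at most $r_l(T)$ of the neurons $i+1,\dots,l$.

For $l=i$, the assumption forces $|T|\ge s+1$, and any $s+1$ letters will do. Let $l>i$. If $r_l(T)=r_{l-1}(T)+1$, use the letters that the induction hypothesis provides for $T$. Neuron $l$ adds at most one to their count.

Otherwise, by (2), $r_l(T)$ is the sum of the ranks $r_{l-1}$ of $T\cap H_l$ and $T\setminus H_l$. One of these two sets has rank less than its size. Use the letters provided for that set. Its rank is at most $r_l(T)$, and neuron $l$ does not split it. This completes the induction.

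If $r_j(T)<|T|\le k$, we obtain $s+1$ letters that are split by fewer than $k$ of the neurons $i+1,\dots,j$, contrary to the hypothesis. ∎

## Appendix B: Proof of Lemma 3.4

Zigzag functions are used for memorization in [6, 14], where one layer supplies the breakpoints and a second layer forms the zigzags. To reach the sharp constant, we make every neuron perform both tasks.

Let $q=\lceil\sqrt{2N/3}\rceil$, $\ell=\lceil\sqrt q\rceil\ge2$ and $U=q+\ell$. After adding letters, we may assume that $|\Sigma|=3q(q+1)/2$. Divide $\Sigma$, from left to right, into groups $\Sigma_0,\dots,\Sigma_{q-1}$, where $\Sigma_g$ consists of $q-g$ triples of consecutive letters.

**Step 1: marks.** Choose real numbers $t_{g,j}$, $0\le g<j\le U$, which we call *marks*. All marks with first index $g$ lie to the left of those with first index $g+1$. For fixed $g$, they move inward from alternate sides as $j$ increases:
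$$t_{g,g+2}<t_{g,g+4}<\cdots<t_{g,g+3}<t_{g,g+1}. \tag{8}$$
For $g<q$, the $q-g$ marks with $j>g+\ell$ form the middle of this chain. We take them to be the middle letters of the triples of $\Sigma_g$. The marks with $j\le g+\ell$ are placed just outside the convex hull of $\Sigma_g$, on the sides required by (8). Marks with $g\ge q$ are placed further to the right. At most two letters then lie strictly between consecutive marks.

Put $s_0=-\infty$ and $s_j=t_{j-1,j}$ for $1\le j\le U$. The interval $(s_g,s_{g+1})$ contains $\Sigma_g$, when $g<q$, and all marks $t_{g,j}$ with $j\ge g+2$.

**Step 2: zigzags.** For $1\le j\le U$, define a continuous function $\lambda_j$ from right to left. Set $\lambda_j(x)=x-s_j$ for $x\ge s_{j-1}$. For $g=j-2,\dots,0$, continue it between $s_g$ and $s_{g+1}$ along the line through $(s_{g+1},\lambda_j(s_{g+1}))$ and $(t_{g,j},0)$. The slopes are nonzero and alternate in sign. Hence, for $j>g$,
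$$\lambda_j(x)\text{ is a positive multiple of }(-1)^{j-g-1}(x-t_{g,j})\text{ on }(s_g,s_{g+1}). \tag{9}$$

For $x\in\Sigma_g$, define
$$J(x)=\min\{j>g:\lambda_j(x)>0\},\qquad J'(x)=\min\{j>g:\lambda_j(x)\ge0\},$$
with the value $U+1$ if the set is empty. By (9) and the position of the outer marks, $g+\ell<J'(x)\le J(x)$.

We claim that *at most two letters share the same triple $(g,J,J')$*. Suppose that $J'(x)=j\le U$. Then $\lambda_j(x)\ge0>\lambda_{j-2}(x)$. If $J(x)\ne j$, then $x=t_{g,j}$. If $J(x)=j$, then $x$ lies strictly between the consecutive marks $t_{g,j}$ and $t_{g,j-2}$. In the remaining case $J'(x)=U+1$, the letter $x$ lies strictly between the consecutive marks $t_{g,U-1}$ and $t_{g,U}$. This proves the claim.

**Step 3: the network.** The breakpoints of $\lambda_j$ are $s_1,\dots,s_{j-1}$, so we can write
$$\lambda_j(x)=b_j+a_jx+\sum_{i<j}c_{ji}\operatorname{ReLU}(x-s_i).$$
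Use these coefficients as the weights in (1). Then, for $x\in\Sigma_g$,
$$z_j(x)=\lambda_j(x)\qquad\text{for all }j\le\min\{J(x),U\}. \tag{10}$$
To prove (10) by induction on $j$, it suffices to check that $\operatorname{ReLU}(\lambda_i(x))=\operatorname{ReLU}(x-s_i)$ for $i<J(x)$. For $i\le g$, the two arguments are equal. For $g<i<J(x)$, both are nonpositive.

By (10), $g+1$ is the first index $j$ with $z_j(x)<0$. Moreover, for any $p$ with $g\le p\le g+\ell$, the index $J(x)$ is the first $j>p$ with $z_j(x)>0$, and $J'(x)$ is the first $j>p$ with $z_j(x)\ge0$. As before, these are $U+1$ if there is no such $j$.

**Step 4: reading the indices.** Let $\phi_1,\dots,\phi_k$ be nonnegative features, and put $\phi_{k+1}=1$. For signs $\sigma_i\in\{\pm1\}$ and small $\eta>0$, consider the *test* $\sum_i\sigma_i\eta^i\phi_i$, which is again a feature. At each letter it is nonzero and has sign $\sigma_i$, where $i$ is the first index with $\phi_i>0$. Letting the $\sigma_i$ encode the binary digits of $i$, we obtain $O(\log(k+1))$ tests whose signs determine this first index.

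Apply this to the sequence $h_j-z_j=\operatorname{ReLU}(-z_j)$, $1\le j\le U$. The resulting tests determine $g$. Apply it also to $h_{p+1},\dots,h_U$, for every multiple $p$ of $\ell$ in $[0,U)$. For each $g<q$, one such $p$ lies in $[g,g+\ell)$, so together with $g$ these tests determine $J$.

To read $J'$, increase each bias $b_j$ by $\epsilon^{U+1-j}$. By induction, $z_j$ changes by $\epsilon^{U+1-j}+O(\epsilon^{U+2-j})$, where the constant here depends on the weights. For small $\epsilon>0$, the zero values of $z_j$ on $\Sigma$ become positive, and the other signs do not change. The earlier tests, with their coefficients held fixed, also keep their signs. The network is now strict. A second family of tests, built in the same way from the new $h_j$, determines $J'$.

In total there are $R=O((U/\ell)\log U)=O(N^{1/4}\log N)$ tests $y_1,\dots,y_R$, and their signs determine $(g,J,J')$. Choose $\delta>0$ smaller than all values $|y_i(x)|$, $x\in\Sigma$. Append the $2R$ neurons with pre-activations $y_i$ and $y_i-\delta$, which keeps the network strict. The feature
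$$\kappa=\sum_{i=1}^R2^{i-1}\,\frac{\operatorname{ReLU}(y_i)-\operatorname{ReLU}(y_i-\delta)}\delta$$
records the signs of the tests in its binary digits. By Step 2, it is an $R$-bit key. The number of neurons is $U+2R=\sqrt{2N/3}+O(N^{1/4}\log N)$. ∎
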